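# An Asymptotic Law for Consistent Learning of Generic Targets in Feedforward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, within a factor below three, the asymptotic error of the worst consistent hypothesis in a fixed feedforward network. The network may have any depth and unbounded weights. Its units have adjustable biases and right-continuous activations definable in an o-minimal structure, such as threshold, ReLU or logistic units. The inputs may have any density which is positive on a definable open domain. The average number of dichotomies of an $m$-sample then grows like $m^D$, for an integer $D$ not exceeding the number of weights. For almost every target which uses all $D$ degrees of freedom, the expected error of the worst consistent hypothesis is $(\kappa+o(1))D/m$ as $m\to\infty$, with $1\le\kappa\le2.92$. No learning rule has a constant below $0.39$ on a non-negligible set of such targets. Thus, as $\epsilon\to0$, the sample complexity for these targets involves neither the VC-dimension nor the factor $\log(1/\epsilon)$.

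## 1 Introduction

In a class of VC-dimension $d_H$, a sample of size $O((d_H/\epsilon)\log(1/\epsilon))$ is likely to force every consistent hypothesis to have error below $\epsilon$ [6]. For some distributions and targets, $\Omega(d_H/\epsilon)$ examples are necessary [8]. Two features make these estimates unsatisfactory for neural networks: $(i)$ $d_H$ can be much larger than the number of weights [5, 16, 23], and $(ii)$ the logarithm is absent from the learning curves of regular models [1, 2].

Kowalczyk and Ferra [17] asked for restrictions on the distribution and the target which exclude the malicious cases. They proposed that the average number of dichotomies should then take over the role of the VC-dimension. Their bounds rest on a uniformity postulate, which they did not verify for any network.

We answer this question in the limit of high accuracy. It suffices that the distribution has a positive density and that the target is generic among those which use the whole network. The growth exponent of the average number of dichotomies then determines the learning curve, up to numerical constants that are the same for all architectures and distributions.

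There are three obstacles:

- (a) A consistent learner may use remote or diverging weights, so an expansion around the weights of the target does not control it.
- (b) Neither the network nor the density need be smooth, and no moment condition is imposed.
- (c) Even the local problem is the maximisation of a norm over an arbitrarily anisotropic random polytope.

We treat (a) by a dimension count, (b) by differentiating measures in the parameter space, and (c) by counting the local maxima of the norm.

## 2 A Model of Consistent Learning with Generic Targets

Let $X\subset\mathbf R^n$ be open, let $\mu$ be a probability measure on $X$, and let $H=\{h_w\,;\,w\in\mathbf R^W\}$ be a family of functions $X\to\{0,1\}$. Put $\rho(h,h')=\mu\{h\ne h'\}$. For a sample $\vec x\sim\mu^m$ let $\pi_{\vec x}(H)=\{h(\vec x)\,;\,h\in H\}$ be the set of its dichotomies. The *average number of dichotomies* and the *worst consistent error* for a target $t\in H$ are

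$$\bar N(m)=\mathbf E\,|\pi_{\vec x}(H)|,\qquad \mathcal E_m(t)=\sup\{\rho(h,t)\,;\ h\in H,\ h(\vec x)=t(\vec x)\}.$$

"Definable" refers to a fixed o-minimal expansion of the real field [7]. One such structure contains everything given by first-order formulas in polynomials, the exponential function and analytic functions restricted to compact boxes. We assume the following.

- **(A1)** The sets $X$ and $\{(w,x)\,;\,h_w(x)=1\}$ are definable.
- **(A2)** Each dichotomy which $H$ implements on a finite sample is implemented by a non-empty open set of weight vectors.
- **(A3)** $\mu$ has a density $p$ which is positive almost everywhere on $X$.

Section 3 verifies (A1) and (A2) for feedforward networks.

Call $w$ and $w'$ equivalent if $h_w=h_{w'}$ almost everywhere. This means that $\{h_w\ne h_{w'}\}$ has empty interior, so the relation is definable. Hence there is a definable map $w\mapsto\theta(w)$ which selects one representative of each class. Let $\Theta$ be its image. The *effective dimension* of $H$ is

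$$D=\dim\Theta\le W .$$

We assume $D\ge1$. A set of targets is *negligible* if its representatives have $D$-dimensional Hausdorff measure zero, and *almost every target* means every target outside a negligible set. Neither notion depends on the choice of $\Theta$, since definable bijections are piecewise $C^1$.

This has a direct meaning in terms of weights. On an open set of full measure, $\theta(\cdot)$ is $C^1$ and has locally constant rank. The rank counts the independent directions in which a change of weights alters the decision rule. Call $w$ *irredundant* if this rank is $D$. Irredundant vectors form a non-empty open set (Appendix, Stage 4), on which $\theta(\cdot)$ is a submersion. Hence whatever holds for almost every target holds for Lebesgue almost every irredundant weight vector.

Let $\Gamma_D$ denote a sum of $D$ independent standard exponential variables.

**Theorem 1** *Assume (A1)–(A3). Then $\bar N(m)$ lies between two positive constant multiples of $m^D$. For almost every target $t$, the variable $m\,\mathcal E_m(t)$ converges in distribution and in expectation to a variable $R_t$ satisfying*

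$$\Pr(R_t>s)\ge\Pr(\Gamma_D>s)\quad(s\ge0),\qquad \mathbf E\,e^{2R_t/3}\le 7^D. \tag{1}$$

*In particular,*

$$D\ \le\ \lim_{m\to\infty}m\,\mathbf E\,\mathcal E_m(t)\ \le\ 2.92\,D.\quad\Box \tag{2}$$

The proof is in the Appendix.

Let the *sample complexity* $m_L(\delta,\epsilon)$ be the least $m$ for which a consistent hypothesis of error at least $\epsilon$ exists with probability at most $\delta$.

**Corollary 2** *Assume (A1)–(A3). For almost every target and every $0<\delta\le1/2$,*

$$\max\Big\{D-\tfrac13,\ \ln\tfrac1\delta\Big\}\le\liminf_{\epsilon\to0}\epsilon\, m_L(\delta,\epsilon)\le\limsup_{\epsilon\to0}\epsilon\, m_L(\delta,\epsilon)\le2.92\,D+1.5\ln\tfrac1\delta.\quad\Box \tag{3}$$

**Proof.** If $s>\frac32(D\ln7+\ln\frac1\delta)$, then $\Pr(R_t\ge s)<\delta$ by (1). If $s<\max\{D-\frac13,\ln\frac1\delta\}$, then $\Pr(R_t>s)>\delta$, because the median of $\Gamma_D$ exceeds $D-\frac13$ and $\Pr(\Gamma_D>s)\ge e^{-s}$. Apply Theorem 1 with $m=\lceil s/\epsilon\rceil$, and note that the failure probability is non-increasing in $m$. Q.E.D.

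The next result shows that a careful choice of hypothesis gains at most a factor of $7.5$. A *learning rule* here may know $\mu$, may be randomised, and may output any measurable function $X\to\{0,1\}$.

**Theorem 3** *Assume (A1)–(A3), and let $\hat h_m$ be the output of any learning rule on $m$ examples. Then for almost every target $t$,*

$$\limsup_{m\to\infty}m\,\mathbf E\,\rho(\hat h_m,t)\ge0.39\,D.\quad\Box$$

This is also proved in the Appendix.

## 3 Applications to feedforward networks

Consider a network in which every unit applies a right-continuous definable activation to a weighted sum of its inputs plus an adjustable bias. The output unit is the hard threshold $\mathbf 1[a\ge0]$. On a definable $X$, (A1) holds because definability is preserved by composition.

To verify (A2), fix a finite sample and visit the units in reverse topological order. At each unit, right-continuity gives an $\eta>0$ such that any increase of its pre-activations by less than $2\eta$ changes its outputs on the sample as little as the later units require. At the output unit we require no change. Raise the bias by $\eta$, and require that all other perturbations move the pre-activations by less than $\eta$. This yields an open set of weights with the same dichotomy.

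The same argument applies to any definable network which is continuous in its weights before the final threshold and has an output bias. Gaussian radial basis networks are an example.

**The linear threshold multilayer perceptron.** Let the layers be fully connected, with $h_1$ units in the first hidden layer. Then $D=nh_1$, whatever the number and size of the later layers.

Indeed, a hypothesis is specified by at most $h_1$ hyperplanes and finitely many further choices, so $D\le nh_1$. Conversely, suppose that the hyperplanes are distinct and each contains an $(n-1)$-dimensional piece of the decision boundary. Then the hypothesis determines the hyperplanes, and the rank is $nh_1$. Such hypotheses exist: intersect half-spaces tangent to a small ball in $X$, or take alternating steps if $n=1$.

For instance, let $X=\mathbf R^n$ and let $h_1\le n$ be odd. For almost every majority vote of $h_1$ half-spaces as the target, Corollary 2 gives

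$$m_L(\delta,\epsilon)\le\frac{3nh_1+1.5\ln(1/\delta)}{\epsilon}\qquad\text{for all sufficiently small }\epsilon. \tag{4}$$

In this range $d_H=\Omega(nh_1\log h_1)$ already with one hidden layer [23]. With a second hidden layer of $2^{h_1}$ units, $d_H\ge2^{h_1}$. So (4) can fall below the distribution-free *lower* bound $(d_H-1)/(32\epsilon)$ of [8] by an arbitrarily large factor.

**The logistic network with one hidden layer.** Let $X$ be connected and let

$$h_w=\mathbf 1\Big[a_0+\sum_{i=1}^{h_1}a_iy_i\ge0\Big],\qquad y_i=\frac1{1+e^{-w_i\cdot x-b_i}},\qquad 3\le h_1\le n.$$

We claim that $D=W-1=(n+2)h_1$, and that almost every weight vector giving a non-constant function is irredundant.

Rescaling $(a_0,\dots,a_{h_1})$ changes nothing, so $D\le W-1$. Suppose that the $w_i$ are independent and the $a_i$ are non-zero. A direction tangent to a fibre of $\theta(\cdot)$ gives a relation

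$$\sum_iy_i(1-y_i)\ell_i(x)+\sum_i\alpha_iy_i+\alpha_0=0$$

on the decision boundary, with affine functions $\ell_i$. Write each $\ell_i$ in terms of $1$, the functions $\ln(y_j/(1-y_j))$, and $n-h_1$ complementary coordinates. The coefficient of each complementary coordinate must vanish on the hyperplane $a_0+\sum a_iy_i=0$. So must the coefficient of each logarithm, by analytic continuation around $y_j=0$, and hence so must the remaining polynomial.

Each of these polynomials has a quadratic part $\sum c_iy_i^2$, which must vanish on $\sum a_iy_i=0$. This gives $c_i/a_i^2+c_j/a_j^2=0$ for all $i\ne j$, so $c=0$ because $h_1\ge3$. Thus every $\ell_i$ is zero and the direction is the rescaling. This proves the claim.

**Deep networks.** There are ReLU architectures of depth $L$ with $d_H=\Omega(WL\log(W/L))$ [5], and logistic ones with $d_H=\Omega(W^2)$ [16]. For almost every irredundant target, the limit in (2) is nevertheless at most $2.92\,W$.

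## 4 Discussion

The results are asymptotic. The network, the distribution and the target are fixed as $m\to\infty$, and we do not bound the sample size at which the law sets in. In particular, we do not explain generalisation from fewer examples than weights.

The restriction on the target cannot be dropped. Take $t\equiv0$ and a threshold network with two hidden units. It can output the indicator of the heaviest sample-free slab orthogonal to a coordinate axis. By the law of the largest uniform spacing, that slab has measure about $(\ln m)/m$ under every distribution with a density.

We have not found the best upper constant in (2). It is at least $3/2$, since for a threshold network on the line $R_t$ is a sum of $D$ independent maxima of two standard exponentials. The value $3/2$ also appears in the replica-symmetric calculation of the worst consistent perceptron in high dimension [9]. We conjecture that it is optimal.

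We now compare with earlier work. The postulate of [17] bounds the average number of error patterns in any $S\subset\{0,1\}^m$ by $C|S|2^{-m}\bar N(m)$. Taking $S=\{0\}$ shows that $C$ must grow exponentially with $m$ whenever $d_H$ is finite. Theorem 1 links $\bar N$ to the sample complexity without this postulate.

Definable networks have finite VC-dimension (see [18] for a recent account), which gives an error $O(d_H\log m/m)$. The classification of Hanneke and Xu [12] describes when the logarithm occurs for some distribution and target. Giné and Koltchinskii [11] replace $\log m$ by the logarithm of the disagreement coefficient. Friedman [10] bounds that coefficient asymptotically by a polynomial in $W$, under smoothness and identifiability hypotheses. Together these give $O(d_H\log W/m)$ for smooth models. The order $W/m$ for all consistent learners was proved, non-asymptotically, for homogeneous half-spaces under centred log-concave distributions [3].

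Amari and co-workers [1, 2] obtained $1/m$ laws for a randomly chosen consistent machine in regular models, including an information gain of $W/m$ per example. Identity (14) below is a form of that law. Comparing prediction error with information gain goes back to [13]. The Bayes constant $0.44$, computed for the high-dimensional perceptron in [22], indicates that Theorem 3 is close to sharp.

Poisson zero cells are known to arise as limits of sets of feasible parameters [15], and the formula for their mean number of vertices is classical [24]. Estimate (5) below is in the spirit of Vitushkin's variations [20].

## 5 Conclusions

Under (A1)–(A3), and for almost every irredundant target, every consistent learner has asymptotic expected error at most $2.92\,D/m$, and no learning rule improves on $0.39\,D/m$. The integer $D$ is the growth exponent of the average number of dichotomies. In this regime the depth, the activations and the input density affect the learning curve only through $D$ and a bounded numerical factor.

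## 6 Appendix: Proofs of Theorems 1 and 3

We use the standard tools of o-minimality [7]: $C^1$ cell decomposition, definable choice, uniform finiteness, the fibre dimension formula and the definable Sard theorem. A definable set is Lebesgue null exactly when its interior is empty, and its closure is then null too. A definable family with $k$ parameters has $O(m^k)$ dichotomies on $m$ points [14], so its VC-dimension is finite.

We also use the $\epsilon$-net theorem [6] in the following form. If a family of VC-dimension at most $d$ consists of sets of probability at least $a>0$, then $N$ random points miss one of them with probability at most $Ce^{-cN}$, where $c,C>0$ depend only on $d$ and $a$.

Below, $B(t,s)$ is an open ball and $\mathcal H^k$ is Hausdorff measure. Constants $c,C>0$ may depend on $H$, $\mu$ and $t$. Stages 1–6 prove Theorem 1, and Stage 7 proves Theorem 3.

**Stage 1. Passing to representatives.** For $\theta\in\Theta$ put $g_\theta(x)=1$ if $h_\theta=1$ almost everywhere near $x$, and $g_\theta(x)=0$ otherwise. This family is definable, and $g_\theta=h_\theta$ almost everywhere. We write $\rho(\theta,\theta')$ for $\rho(h_\theta,h_{\theta'})$.

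*Almost every sample has the following property: for all $w$ and $\eta>0$ there is $\theta\in\Theta$ with $g_\theta(\vec x)=h_w(\vec x)$ and $\rho(g_\theta,h_w)\le\eta$.*

Indeed, $(w,x)\mapsto h_w(x)$ is locally constant outside a null set. Almost surely, the section of this set at each $x_i$ is null in $\mathbf R^W$. By the $\epsilon$-net theorem there is a finite $T\subset X$ such that any two members of $H$ agreeing on $T$ are $\eta$-close. By (A2), some $w'$ outside the $m$ null sections agrees with $w$ on $\vec x$ and on $T$. Then $h_{w'}$ is constant near each $x_i$, and $\theta=\theta(w')$ is as required.

Applying [14] to each cell of $\Theta$ now gives $\bar N(m)=O(m^D)$.

Cells of dimension below $D$ are negligible. Fix a $D$-dimensional cell of $\Theta$ and identify it with $U=(0,1)^D$ by a definable $C^1$ diffeomorphism. It suffices to treat almost every $t\in U$.

**Stage 2. The constraints near a typical target.** Let $S_x$ be the set of $\theta\in U$ at which $\theta\mapsto(h_\theta(x),g_\theta(x))$ is not locally constant. It is closed in $U$ and has dimension below $D$. By Fubini's theorem, after discarding a null set of $x$ we have $h_\theta(x)=g_\theta(x)$ for all $\theta\notin S_x$. Also, the $\theta$ with $\mu\{x\,;\,\theta\in S_x\}>0$ form a definable null set, and we take $t$ outside its closure. Put

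$$\Delta_s=\{x\,;\ S_x\cap B(t,s)\ne\emptyset\}.$$

*The size of $\Delta_s$.* There are relatively closed sets

$$S_x=S_x^{D-1}\supset\dots\supset S_x^0\supset S_x^{-1}=\emptyset,$$

definable uniformly in $x$, such that $S_x^k\setminus S_x^{k-1}$ is a $C^1$ $k$-manifold whose tangent spaces vary by an angle below $\pi/6$ on each component. To construct them, divide the Grassmannian into finitely many small semialgebraic pieces. Let $S_x^{k-1}$ consist of the points of $S_x^k$ near which $S_x^k$ is not a $k$-manifold with tangents in a single piece.

By uniform finiteness and the Cauchy–Crofton formula, $\mathcal H^k(S_x^k)$ is bounded uniformly in $x$. So $M_k=\int\mathcal H^k|_{S_x^k}\,\mu(dx)$ is a finite measure on $U$, and $M_k(B(t,s))=O(s^D)$ for almost every $t$.

Suppose that $S_x^k$ meets $B(t,s)$ while $S_x^{k-1}$ misses $B(t,3s)\subset U$. Take the tangent plane at a point of $S_x^k\cap B(t,s)$. Radial segments of length $s$ in this plane lift to paths in $S_x^k$ of length below $2s$. Hence the projection of $S_x^k\cap B(t,3s)$ covers a $k$-disc of radius $s$. Apply this for $k=D-1,D-2,\dots$, tripling the radius each time, until the hypothesis holds. For small $s$ we obtain

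$$\mathbf 1[x\in\Delta_s]\le C\sum_{k=0}^{D-1}s^{-k}\,\mathcal H^k\big(S_x^k\cap B(t,3^Ds)\big). \tag{5}$$

Integration gives, for almost every $t$,

$$\mu(\Delta_s)\le Cs, \tag{6}$$

and the terms with $k\le D-2$ contribute only $O(s^2)$.

*Flatness.* Fix a small rational $\eta>0$. Call $\theta\in S_x$ *$\sigma$-flat* if, in some cylinder of radius and half-height $\sigma$ centred at $\theta$, the set $S_x$ is a $C^1$ graph of slope at most $\eta$ over the base. Every point of $S_x^{D-1}\setminus S_x^{D-2}$ is $\sigma$-flat for small $\sigma$. Thus the part $M^\sigma$ of $M_{D-1}$ coming from points which are not $\sigma$-flat decreases to zero as $\sigma\to0$. So does its Lebesgue density, almost everywhere.

Call $x\in\Delta_s$ *flat at scale $s$* if $S_x$ has a $3^{D+1}s$-flat point in $B(t,3^Ds)$. By (5), for $3^{D+1}s\le\sigma$ the other $x\in\Delta_s$ have total measure at most

$$O(s^2)+Cs^{1-D}M^\sigma(B(t,3^Ds)).$$

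Let $s\to0$ and then $\sigma\to0$. For almost every $t$ and every such $\eta$,

$$\mu\{x\in\Delta_s\ \text{not flat at scale }s\}=o(s). \tag{7}$$

In the same way, these $x$ contribute $o(s^D)$ to $M_{D-1}(B(t,s))$.

Let $J_x$ be the set of points near which $S_x$ is a $C^1$ hypersurface with different values of $h_\theta(x)$ on its two sides. Denote its unit normals by $\pm\nu_x$. Let $t+r(x)u(x)$, with $|u(x)|=1$ and $r(x)>0$, be a definably chosen point of $S_x$ nearest to $t$. Call $x$ *active* if this point is in $J_x$.

Suppose that $x$ is flat at scale $s$ and $|v|<s$. If $x$ is inactive, then $h_{t+v}(x)=h_t(x)$ unless $t+v\in S_x$. If $x$ is active, then

$$h_{t+v}(x)=g_{t+v}(x)=\begin{cases}h_t(x)&\text{if }u(x)\cdot v<r(x)-C\eta s,\\ 1-h_t(x)&\text{if }u(x)\cdot v>r(x)+C\eta s.\end{cases} \tag{8}$$

*The limit measure.* Apply Lebesgue's differentiation theorem to the measures $\int(f(\nu_x)+f(-\nu_x))\,\mathcal H^{D-1}|_{J_x}\,\mu(dx)$, for $f$ in a countable dense subset of $C(\mathbb S^{D-1})$. For almost every $t$ this yields a finite even measure $\tau$ on $\mathbb S^{D-1}$ such that

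$$m^D\int\mu(dx)\int_{J_x}\sum_\pm\varphi\big(m(\theta-t),\pm\nu_x(\theta)\big)\,\mathcal H^{D-1}(d\theta)\ \longrightarrow\ \iint\varphi(v,u)\,dv\,\tau(du)$$

for every continuous $\varphi$ of compact support.

Let $\psi$ be continuous with compact support in $\mathbb S^{D-1}\times(0,\infty)$. Take

$$\varphi(v,u)=\psi(u,u\cdot v)\,\chi(|v-(u\cdot v)u|),$$

where $\chi(|\cdot|)$ is a continuous bump of integral one on $\mathbf R^{D-1}$. The integral of $\sum_\pm\varphi(v,\pm u)$ over the hyperplane $u\cdot v=r$ is $\psi(u,r)$. Choose $L$ so that $\varphi$ vanishes for $|v|\ge L$. If $x$ is active and flat at scale $L/m$, the inner integral above equals $m^{1-D}\psi(u(x),mr(x))$, up to $m^{1-D}$ times a quantity tending to zero with $\eta$. Inactive flat points contribute nothing, and points which are not flat contribute $o(1)$ in total. Using (6) and (7), and letting $\eta\to0$, we obtain the vague convergence

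$$m\,\mu\{x\text{ active}\,;\ (u(x),mr(x))\in\cdot\,\}\ \longrightarrow\ \tau(du)\,dr. \tag{9}$$

By (6), no mass accumulates at $r=0$. Combining (7)–(9) gives

$$\rho(t,t+v)=\|v\|+o(|v|),\qquad\text{where }\ \|v\|=\int(u\cdot v)_+\,\tau(du). \tag{10}$$

**Stage 3. The seminorm in (10) is a norm.** Consider $h_\theta(x)$ as a function on $U\times X$. Outside a set of codimension two, it is locally constant on each side of a $C^1$ hypersurface. Let $J$ be the part of this hypersurface where the two values differ, and let $(a,b)\in\mathbf R^D\times\mathbf R^n$ be its normal. By Sard's theorem, $b\ne0$ at all points of $J$ above almost every $\theta$.

Above almost every $\theta$, the vectors $a$ span $\mathbf R^D$. Otherwise the exceptional set, being definable, has interior. On a smaller open set, definable choice gives a $C^1$ unit vector field orthogonal to all the vectors $a$. By the Gauss–Green formula, the distributional derivative of $h_\theta(x)$ along this field vanishes. By Fubini's theorem in a flow box, two different parameters then give functions equal almost everywhere. This contradicts the choice of $\Theta$.

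Up to a null set, $U$ is therefore covered by countably many open sets $U_0$ with the following property. There are boxes $Y_i\times I_i\subset X$, $1\le i\le D$, each $I_i$ an interval on some coordinate axis, and $C^1$ functions $\phi_i:U_0\times Y_i\to I_i$, such that:

- in the $i$-th box, $h_\theta$ equals $0$ on one side of the graph $z_i=\phi_i(\theta,y_i)$ and $1$ on the other;
- for each $y\in Y=\prod Y_i$, the map $\Phi_y(\theta)=(\phi_i(\theta,y_i))_{i\le D}$ is a local diffeomorphism from $U_0$ into $I=\prod I_i$.

The map $(t,y_i)\mapsto(y_i,\phi_i(t,y_i))$ is a submersion. Hence, for almost every $t\in U_0$ and almost every $y_i$, the point $\phi_i(t,y_i)$ is a Lebesgue point of $p(y_i,\cdot)$ at which $p$ is positive. By (10) and Fatou's lemma,

$$\|v\|\ge\int_{Y_i}p\big(y_i,\phi_i(t,y_i)\big)\,|v\cdot\nabla_\theta\phi_i(t,y_i)|\,dy_i .$$

For $v\ne0$ this is positive for some $i$.

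**Stage 4. Remote parameters cannot imitate the target.** *For almost every $t\in U_0$, if $\theta_k\in\Theta$ and $\rho(\theta_k,t)\to0$, then eventually $\theta_k\in U$, and $\theta_k\to t$ in $U$.*

Let $G$ be the set of $(y,z,\theta)\in Y\times I\times\Theta$ such that, for every $i$, the function $h_\theta(y_i,\cdot)$ is discontinuous at $z_i$. Here $\theta$ ranges over all of $\Theta$. Each $(y,\theta)$ admits only finitely many $z$, so

$$\dim G\le\dim Y+D=\dim(Y\times I).$$

By cell decomposition, almost every $(y,z)$ has a neighbourhood over which $G$ is a union of finitely many disjoint graphs of definable maps $\gamma_j$ into $\Theta$. Each $\gamma_j$ is $\rho$-continuous almost everywhere. This follows from Fubini's theorem and dominated convergence, since $h_{\gamma_j(y,z)}(x)$ is locally constant outside a null set of $(y,z,x)$. Call $(y,z)$ *good* if it has such a neighbourhood and all the $\gamma_j$ are $\rho$-continuous at it.

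The map $(y,t)\mapsto(y,\Phi_y(t))$ is a local diffeomorphism. Hence, for almost every $t$, the point $(y,\Phi_y(t))$ is good for almost every $y$. Fix such a $t$, for which (10) also holds.

Let $\rho(\theta_k,t)\to0$. By (A3), $h_{\theta_k}\to h_t$ in Lebesgue measure on the boxes. Passing to a subsequence, we can choose $y$ such that $h_{\theta_k}(y_i,\cdot)\to h_t(y_i,\cdot)$ in $L^1(I_i)$ for all $i$, and such that $(y,z)$ is good, where $z=\Phi_y(t)$.

For large $k$, the function $h_{\theta_k}(y_i,\cdot)$ takes both values in any given neighbourhood of $z_i$. Thus there are $z^k\to z$ with $(y,z^k,\theta_k)\in G$. Since the $\gamma_j(y,z)$ are distinct and $\rho$ is a metric on $\Theta$, we eventually have $\theta_k=\gamma_j(y,z^k)$ for the unique $j$ with $\gamma_j(y,z)=t$.

Now let $\theta_k'=\Phi_y^{-1}(z^k)$, using the local inverse at $t$. Then $\theta_k'\to t$ in $U$, so $\rho(\theta'_k,t)\to0$, and $(y,z^k,\theta_k')\in G$. The same argument gives $\theta_k'=\gamma_j(y,z^k)=\theta_k$ for large $k$. Every subsequence thus has a further subsequence converging to $t$ in $U$, which proves the assertion.

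As a by-product, irredundant weights exist. As in Stage 1, (A2) makes every target a $\rho$-limit of hypotheses whose weights lie in the open set where $\theta(\cdot)$ has locally constant rank. The image of that set is therefore dense in $U$. Being definable, it has dimension $D$, so the rank equals $D$ somewhere.

**Stage 5. Convergence.** Fix $t$ satisfying the conclusions of Stages 2–4. There are $s_0,\epsilon_0>0$ such that

$$c|v|\le\rho(t,t+v)\le C|v|\quad\text{for }|v|<s_0,$$

and $\rho(\theta,t)\ge\epsilon_0$ for all other $\theta\in\Theta$. Let $V_m=\{\theta\in\Theta\,;\,g_\theta(\vec x)=h_t(\vec x)\}$. By the $\epsilon$-net theorem, $V_m\subset B(t,s_0)$ except with probability $Ce^{-cm}$.

For $s\le s_0$, the error sets of the parameters with $s/2\le|\theta-t|<s$ lie in $\Delta_s$. By (6), each fills at least a fixed fraction of its measure. The number of sample points in $\Delta_s$ is binomial with mean at least $cms$. Applying the $\epsilon$-net theorem to $\mu(\cdot\,|\Delta_s)$, we see that $V_m$ meets this shell with probability at most $Ce^{-cms}$. Summation over dyadic shells gives

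$$\Pr\big(V_m\not\subset B(t,L/m)\big)\le Ce^{-cL}\qquad(1\le L\le ms_0). \tag{11}$$

By Stage 1 and $\mathcal E_m\le1$, the variables $m\mathcal E_m(t)$ have uniformly exponential tails.

By (9), the points $(u(x_i),mr(x_i))$ of the active examples converge in distribution to a Poisson process $\{(u_i,r_i)\}$ of intensity $\tau(du)\,dr$ on $\mathbb S^{D-1}\times(0,\infty)$. Couple the samples so that this convergence is almost sure. By Stage 3,

$$Z=\{v\,;\ u_i\cdot v\le r_i\text{ for all }i\}$$

is almost surely a polytope with $0$ in its interior.

By (7), with probability tending to one, all examples in $\Delta_{L/m}$ are flat at scale $L/m$. The other examples impose no constraint in $B(t,L/m)$. Use (8) and (11), letting first $m\to\infty$, then $\eta\to0$, then $L\to\infty$. For every $\zeta\in(0,1)$, with probability tending to one,

$$(1-\zeta)Z\setminus N_m\ \subset\ m(V_m-t)\ \subset\ (1+\zeta)Z, \tag{12}$$

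where $N_m=m(\bigcup_iS_{x_i}-t)$ is a null set.

Off $\bigcup_iS_{x_i}$, the functions $g_\theta$ and $h_\theta\in H$ agree on the sample. So (10), (12) and Stage 1 show that

$$m\,\mathcal E_m(t)\ \longrightarrow\ R_t=\max_{v\in Z}\|v\|$$

in distribution. By the tail bound, the expectations converge too.

Finally,

$$|\pi_{\vec x}(H)|\ge\int_U\frac{dt}{\mathrm{vol}\{\theta\in U\,;\,h_\theta(\vec x)=h_t(\vec x)\}} .$$

By (11) and Fatou's lemma, $\liminf m^{-D}\bar N(m)>0$.

**Stage 6. The radius of the Poisson cell.** We prove (1) for every finite even $\tau$ whose support spans $\mathbf R^D$. The law of $R=\max_Z\|v\|$ is continuous under weak convergence of such measures, so we may assume that $\tau$ has a density on the sphere. We use three known results.

- *Lewis' theorem* [19]. After a linear change of the variable $v$, we may assume $\frac12\int uu^{T}\tau(du)=\mathrm{Id}$. The substitution $v=Tv'$ replaces $u$ by $T^{T}u/|T^{T}u|$ and weights $\tau$ by $|T^{T}u|$. It leaves $R$ unchanged.
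- *Ball's inequality* [4, 21]. In this position, $\int e^{-\|v\|}dv\le2^D$.
- *The Wagner–Welzl inequality* [25]. The convex hull of $k+1$ independent points with a common density on $\mathbf R^k$ contains a given point with probability at most $2^{-k}$.

For $v\ne0$, let $\tau_v$ be the restriction of $\tau$ to $\{u\cdot v>0\}$. By symmetry, its second moment matrix is $\mathrm{Id}$, and so its mass is $D$. The Cauchy–Binet formula gives $\int\det(u_1,\dots,u_D)^2\,d\tau_v^D=D!$.

Almost surely, each vertex $v$ of $Z$ lies on exactly $D$ of the hyperplanes, with normals $u_1,\dots,u_D$, say. A fixed point $v$ belongs to $Z$ with probability $e^{-\|v\|}$. The Mecke formula [24], with the substitution $r_i=u_i\cdot v$, gives for non-negative $F$ symmetric in the $u_i$

$$\mathbf E\sum_{\text{vertices }v}F(v,u_1,\dots,u_D)=\frac1{D!}\int e^{-\|v\|}\int F\,|\det(u_1,\dots,u_D)|\,d\tau_v^D\,dv. \tag{13}$$

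*Lower bound.* Let $v^*$ be the vertex maximising a fixed non-zero linear form $z\cdot v$. It is characterised by $z\in\mathrm{cone}(u_1,\dots,u_D)$. By (13), its density is $e^{-\|v\|}$ times a function homogeneous of degree zero. Hence $\|v^*\|$ has the law of $\Gamma_D$, and $R\ge\|v^*\|$.

*Upper bound.* Put $z(v)=\int u\,d\tau_v$. Then $z(v)\cdot v=\|v\|$ and $z(v)\cdot v'\le\|v'\|$ for all $v'$. A vertex $v$ which maximises the norm on $Z$ therefore also maximises the linear form $z(v)$. So it satisfies the condition

$$A:\quad z(v)\in\mathrm{cone}(u_1,\dots,u_D).$$

Project radially onto the affine hyperplane $\{u\,;\,u\cdot v=1\}$. Then $A$ says that a simplex in $\mathbf R^{D-1}$ contains a point depending only on $v$. Hence $\tau_v^D(A)\le D^D2^{1-D}$. By the Cauchy–Schwarz inequality and $D!\ge2(D/e)^D$,

$$\frac1{D!}\int_A|\det|\,d\tau_v^D\le\Big(\frac{D^D\,2^{1-D}}{D!}\Big)^{1/2}\le(e/2)^{D/2}.$$

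Take $F=e^{2\|v\|/3}\mathbf 1_A$ in (13). This gives

$$\mathbf E\,e^{2R/3}\le(e/2)^{D/2}\int e^{-\|v\|/3}dv\le\big(3\sqrt{2e}\big)^D<7^D .$$

This proves (1). Jensen's inequality gives $\mathbf ER\le\frac32D\ln7<2.92\,D$, and (2) follows. Theorem 1 is proved. Q.E.D.

**Stage 7. Arbitrary learning rules.** Suppose that Theorem 3 fails. Then some cell $U$ contains a set $K$ of positive measure such that $m\,\mathbf E\rho(\hat h_m,t)\le0.39\,D$ for all $t\in K$ and all $m\ge m_0$.

Draw $t$ uniformly from $K$. The posterior is uniform on the consistent part of $K$. Let $q_m(x)$ be the posterior mass of the parameters which disagree with $t$ at $x$. Given the data, every rule has expected error at least $\int\min(q_m,1-q_m)\,d\mu$.

Almost every $t\in K$ is a density point of $K$. For such $t$, (12) shows that the rescaled posterior converges in total variation to the uniform law on $Z$. Let $q(u,r)$ be the fraction of the volume of $Z$ lying in $\{u\cdot v>r\}$. By (7)–(9) and Fatou's lemma, we reach a contradiction once we show that

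$$\mathbf E\iint\min(q,1-q)\,\tau(du)\,dr\ge D/2.551 .$$

Let the hyperplanes arrive in time, so that the intensity at time $\lambda$ is $\lambda\,\tau(du)\,dr$. The cell $Z_\lambda$ has the law of $Z/\lambda$. The variable $\ln\mathrm{vol}\,Z$ is integrable, by (1) and because $Z$ contains the ball of radius $\min r_i$. An arriving hyperplane lowers the logarithm of the volume by $-\ln(1-q)$. Thus

$$D\ln2=\mathbf E\ln\frac{\mathrm{vol}\,Z_1}{\mathrm{vol}\,Z_2}=\int_1^2\frac{d\lambda}{\lambda}\ \mathbf E\iint-\ln(1-q)\,\tau(du)\,dr .$$

Since $\tau$ is even, the hyperplane process is stationary. Given $Z$ up to translation, the origin is therefore uniformly distributed in it [24]. Averaging over the position of the origin replaces $-\ln(1-q)$ by $\mathrm{ent}(q)=-q\ln q-(1-q)\ln(1-q)$. Hence

$$\mathbf E\iint\mathrm{ent}(q)\,\tau(du)\,dr=D. \tag{14}$$

Fix $Z$ and $u$, and combine the directions $\pm u$ so that $r$ ranges over $\mathbf R$. For $v$ uniform in $Z$, the variable $u\cdot v$ has a log-concave density. Let $f(q)$ be this density at the point with tail probability $q$. Log-concavity implies that $q/f(q)$ is non-decreasing, while $\mathrm{ent}(q)/q$ is decreasing. Chebyshev's integral inequality gives

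$$\int_0^{1/2}\frac{\mathrm{ent}(q)}{f(q)}\,dq\ \le\ 2\int_0^{1/2}\frac{\mathrm{ent}(q)}q\,dq\cdot\int_0^{1/2}\frac q{f(q)}\,dq ,$$

and

$$2\int_0^{1/2}\frac{\mathrm{ent}(q)}q\,dq=2\ln2+\frac{\pi^2}6-\ln^22<2.551 .$$

The same holds for the other tail. Since $|dr|=dq/f(q)$, we get $\int\mathrm{ent}(q)\,dr\le2.551\int\min(q,1-q)\,dr$. Together with (14), this is the required inequality, and $1/2.551>0.39$. Q.E.D.
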